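# One Wrong Label Can Double the Mistake Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multiclass online learning on sequences that are almost realizable. Our main result is that a single wrong label can double the optimal deterministic mistake bound: for every $d$ there is a class of Littlestone dimension $d$ on which one wrong label forces $2d+1$ mistakes. This is exactly the worst case. A second wrong label can cost polynomially many further mistakes, and we determine the order of the excess over $2d$ when the number of wrong labels is between $C\log d$ and $d$. For randomized learners with unbounded label spaces, we find sharp asymptotics for the worst-case regret at horizons slightly above $d$. These results limit how far the agnostic-to-realizable reduction of Hanneke, Moran, Raman, Subedi, and Tewari (2023) can be improved.

In our constructions, the positions of a concept's errors encode information about later labels. A realizable learner can use this information, because it is never shown those examples. An agnostic learner cannot.

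## 1 Introduction

The Littlestone dimension $d$ of a concept class is exactly the optimal number of mistakes of a deterministic online learner when all labels are correct. Littlestone (1988) proved this for two labels, and Daniely, Sabato, Ben-David, and Shalev-Shwartz (2015) proved it for arbitrary label spaces.

Hanneke, Moran, Raman, Subedi, and Tewari (2023) showed that the same dimension governs agnostic learning, even with infinitely many labels. They run the Standard Optimal Algorithm (SOA) on many subsequences of the data and combine the runs by multiplicative weights. If the best concept errs $k$ times, one of the runs errs at most $d+k$ times. The resulting regret over $T$ rounds is $O(\sqrt{dT\log(T/d)})$, which Ashkezari and Ben-David (2026) improved to the optimal order $\sqrt{dT}$.

Bounds of this form leave open what a *few* wrong labels cost. Combining the runs by a deterministic vote gives about $2(d+k)$ mistakes when $k\ll d$. The factor $2$ in front of $k$ is needed, since Littlestone and Warmuth (1994) proved a lower bound of $d+2k$. The factor in front of $d$ looks like an artifact. It is absent when $k=0$, and for prediction with $2^d$ experts the optimal bound remains $(1+o(1))d$ whenever $k=o(d)$.

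For general binary classes, Auer and Long (1999) and Cesa-Bianchi, Freund, Helmbold, and Warmuth (1996) proved upper bounds linear in $d+k$, the latter with constant $4.41$. Filmus, Hanneke, Mehalel, and Moran (2023) proved $2k+O(d+\sqrt{kd})$. To our knowledge, no lower bound above $(1+o(1))d$ was known for $k=o(d)$. We show that the factor $2$ is needed already for $k=1$.

A related question concerns randomized learners. The regret can equal $T$ as long as $T\le d$, and after that a realizable learner is guaranteed $T-d$ correct predictions. How much of this guarantee does an agnostic learner keep? We show that with many labels it keeps only a vanishing fraction when $T/d\to1$, and we determine that fraction.

### 1.1 Setting and Summary of Main Results

Let $\mathbb H\subseteq\mathcal Y^{\mathcal X}$ be a concept class, with $\mathcal X$ and $\mathcal Y$ arbitrary, and let $\mathrm L(\mathbb H)$ be its Littlestone dimension. In each round the learner receives an instance, predicts a label, and is shown the label. A sequence is *$k$-realizable* if some $h\in\mathbb H$ errs on at most $k$ of its examples. Let $\mathrm L_k(\mathbb H)$ be the optimal mistake bound of a deterministic learner on such sequences, so that $\mathrm L_0=\mathrm L$. Define

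$$M(d,k)=\sup\{\mathrm L_k(\mathbb H):\mathrm L(\mathbb H)\le d\}.$$

The crudest learner restarts SOA after every $d+1$ mistakes. Each completed run contains a wrong label, so

$$M(d,k)\le (k+1)(d+1)-1. \tag{1}$$

For $k=1$, this learner is optimal.

**Theorem 1 (Main Result).** *For every $d\ge0$, $M(d,1)=2d+1$. The supremum is attained by a finite class with two labels.*

The factor can be arbitrarily large in list classification (Moran, Sharon, Tsubari, and Yosebashvili, 2023), where the learner outputs $\ell$ labels and errs if all are wrong. Write $\mathrm L_k^{(\ell)}$ for the corresponding mistake bound. The restart bound (1) still holds, and it is tight up to an additive $k+1$.

**Theorem 2.** *For all $d\ge1$ and $1\le k\le\ell$, some class satisfies $\mathrm L_0^{(\ell)}(\mathbb H)\le d$ and $\mathrm L_k^{(\ell)}(\mathbb H)\ge(k+1)d-1$.*

For single predictions, the leading term stays at $2d$ for all $1\le k=o(d)$. However, Theorem 1 does not extend to a bound of the form $2d+f(k)$.

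**Theorem 3.** *There are constants $c,C>0$ such that, for all sufficiently large $d$:*

1. *$M(d,2)\ge 2d+c\,d^{1/12}$.*
2. *$M(d,k)\ge 2d+c\sqrt{kd\log(d/k)}$ for $C\log d\le k\le d$.*
3. *$M(d,k)\le 2d+C\sqrt{kd\log(d/k)}$ for $1\le k\le d$.*

The upper bound comes from multiplicative weights over runs of SOA. Thus the logarithm from counting these runs, which can be removed from the regret, cannot be removed here.

A randomized learner outputs a distribution $p_t$ on $\mathcal Y$. Its regret at horizon $T$ is the supremum over sequences of

$$\sum_{t=1}^T(1-p_t(y_t))-\min_{h\in\mathbb H}\sum_{t=1}^T\mathbb 1[h(x_t)\ne y_t].$$

Let $R(d,T)$ be the supremum of the optimal regret over classes with $\mathrm L(\mathbb H)\le d$.

**Theorem 4.** *Let $T=d+g$ and $\rho=T/g$. If $\rho\to\infty$ and $g/\log T\to\infty$, then*

$$R(d,T)=T-(1+o(1))\,g\,\frac{\ln\ln\rho}{\ln\rho}.$$

This behavior requires a growing label space, since uniform guessing has regret at most $T-T/|\mathcal Y|$.

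We do not determine the order of $M(d,k)-2d$ for $2\le k<C\log d$. The first case is the following.

**Open Problem 1.** *How fast does $M(d,2)-2d$ grow? It lies between $\Omega(d^{1/12})$ and $O(\sqrt{d\log d})$.*

## 2 Definitions

We write $[n]=\{1,\dots,n\}$ and $\log x=\ln\max\{x,e\}$. For a string $\omega$, its length is $|\omega|$, and $\omega_{<t}$ and $\omega_{\le t}$ are its prefixes of lengths $t-1$ and $t$.

In all our examples the instances are strings. The *sequence of $\omega$* consists of the examples $(\omega_{<t},\omega_t)$ for $t=1,\dots,|\omega|$. If the sequence of every $\omega\in\{0,1\}^q$ is $k$-realizable, then $\mathrm L_k(\mathbb H)\ge q$, because the adversary can always extend the string by a letter that the learner did not predict. The same holds for lists of size $\ell$ over an alphabet of $\ell+1$ letters.

### 2.1 Background

We use the Littlestone dimension only through the theorem of Littlestone (1988) and Daniely et al. (2015): SOA makes at most $\mathrm L(\mathbb H)$ mistakes on every realizable sequence, and no deterministic learner guarantees fewer. On unrealizable histories we let SOA predict arbitrarily.

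**Lemma 5** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). *Given $N$ experts and a horizon $T$, the multiplicative weights algorithm outputs distributions $p_t$ such that $\sum_t(1-p_t(y_t))$ exceeds the number of mistakes of the best expert by at most $\sqrt{(T/2)\ln N}$.*

Our experts are runs of SOA on subsequences, as in Hanneke et al. (2023). As in the conversion strategies of Cesa-Bianchi et al. (1996), we index them by the suspected wrong labels. For each $I\subseteq[T]$ with $|I|\le k$, the *skipping expert* $I$ runs SOA and omits the rounds in $I$ from its history. For $1\le k\le T$ there are at most $(eT/k)^k$ such experts. On a $k$-realizable sequence, one of them errs at most $\mathrm L(\mathbb H)+k$ times.

We also use a standard random construction, closely related to list-disjunct matrices in group testing (see Indyk, Ngo, and Rudra, 2010).

**Lemma 6.** *Let $n\ge4$, $1\le s\le n$, and $|Z|\le(n/s)^k$. There are sets $C_z\subseteq[n]$ of size at most $k$, for $z\in Z$, such that every $U\subseteq[n]$ with $|U|\le s$ contains $C_z$ for fewer than $n$ values of $z$.*

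**Proof.** Form each $C_z$ from $k$ independent uniform draws. A fixed $U$ violates the claim with probability at most $\binom{|Z|}{n}(s/n)^{kn}\le1/n!$. There are at most $2^n<n!$ sets $U$. ∎

## 3 The Cost of One Wrong Label

Read $1$ as an opening bracket and $0$ as a closing bracket, as in the chain decomposition of Greene and Kleitman (1976). The *height* of a binary string is defined by $H(\varnothing)=0$, $H(x1)=H(x)+1$, and $H(x0)=\max\{H(x)-1,0\}$.

A *block* begins with a $1$ read at height $0$, and it *closes* with the next letter that returns the height to $0$. Only the last block can remain open. A closed block has equally many zeros and ones, and an open block has more ones than zeros.

**Example 1.** Let $q=2d+1$, and let $\mathcal X$ be the set of binary strings of length less than $q$. Let $\lambda(x)$ be the last letter of $x$, with $\lambda(\varnothing)=0$. For $\omega\in\{0,1\}^q$, call a position *special* if it begins a block that never closes. Define

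$$h_\omega(x)=\begin{cases}\omega_t&\text{if }x=\omega_{<t}\text{ and }t\text{ is not special},\\ \lambda(x)&\text{otherwise},\end{cases}$$

and let $\mathbb H=\{h_\omega:\omega\in\{0,1\}^q\}$.

The purpose of this definition is that a realizable learner which is shown the label $1$ at the start of a block knows that the block will close.

**Proof of Theorem 1.** Each $\omega$ has at most one special position, so its sequence is $1$-realizable. Hence $\mathrm L_1(\mathbb H)\ge2d+1$. By (1), it remains to give a learner with at most $d$ mistakes on realizable sequences.

Let $h_\omega$ be the target. We use two immediate facts. First, $H(x)=0$ implies $\lambda(x)=0$. Second,

$$h_\omega(x)=y\ne\lambda(x)\ \Longrightarrow\ xy\text{ is a prefix of }\omega\text{ and }|x|+1\text{ is not special}. \tag{2}$$

The learner stores a prefix $u$ of $\omega$, initially empty. If $u$ has an open block, that block is marked *confirmed* or *unconfirmed*. A block will be confirmed only when it is known to close in $\omega$. Define

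$$\Phi=\#\{\text{zeros in closed blocks of }u\}+\begin{cases}\#\{\text{ones in the open block}\}&\text{if it is confirmed},\\ \#\{\text{zeros in the open block}\}&\text{if it is unconfirmed},\end{cases}$$

where the second term is $0$ if there is no open block. Then $\Phi$ is at most the number of zeros in blocks of $\omega$. That number is at most the number of ones in $\omega$, so $\Phi\le\lfloor q/2\rfloor=d$.

Suppose we append the next letter of $\omega$ to $u$, marking any new block unconfirmed. This never decreases $\Phi$. It increases $\Phi$ if the letter is a $1$ in a confirmed block or a $0$ in an unconfirmed block.

On an instance $x$, the learner predicts as follows.

- **(a)** If $x$ is a proper prefix of $u$, predict the next letter of $u$. As the only exception, predict $0$ if that letter begins an unconfirmed open block.
- **(b)** If $x=u$ and $H(u)>0$, predict $0$ if the open block is confirmed, and $1$ otherwise.
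- **(c)** In all other cases, predict $\lambda(x)$.

The state changes only after a mistake. We describe the update and show that it increases $\Phi$. Let $y$ be the label.

In case (a), the label equals the next letter of $u$ unless that position is special. A special position within $u$ must begin an unconfirmed open block, and its label is $0$. So a mistake can occur only at the exception, with $y=1$. The position is then not special, so the block closes in $\omega$. The learner confirms it, and $\Phi$ increases because an open block has more ones than zeros.

In case (b), the position $|u|+1$ does not begin a block, so $y$ is the next letter of $\omega$. The learner appends it. It is a $1$ in a confirmed block or a $0$ in an unconfirmed block, so $\Phi$ increases.

In case (c), $xy$ is a prefix of $\omega$ by (2). Since $x$ is not a proper prefix of $u$, the learner can extend $u$ letter by letter to $xy$. There are two possibilities.

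- If $H(x)=0$, then $y=1$ begins a block, and this block closes by (2). The learner confirms it, which increases $\Phi$.
- If $H(x)>0$, then $x\ne u$, so the last two letters of $xy$ are both newly appended. They differ and lie in the same block. One of them therefore increases $\Phi$, whichever mark the block has.

Since $\Phi$ starts at $0$, there are at most $d$ mistakes. ∎

## 4 Erasures Versus Mistakes

With an unbounded label space, such examples can be built more freely. We give each concept a label of its own, as in the example of Daniely et al. (2015) that Hanneke et al. (2023) use to separate learnability from uniform convergence. This label acts like the undefined value of a partial concept (Alon, Hanneke, Holzman, and Moran, 2021).

**Definition 7.** Let $\Omega$ be a product of $q$ finite alphabets, and assign to each $\omega\in\Omega$ a set $E(\omega)\subseteq[q]$ of *erased* rounds. The *erasure class* $\{h_\omega:\omega\in\Omega\}$ is defined on proper prefixes of strings in $\Omega$. We set $h_\omega(\omega_{<t})=\omega_t$ for $t\notin E(\omega)$. At every other instance, $h_\omega$ takes a private label $*_\omega$.

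The sequence of $\omega$ is $|E(\omega)|$-realizable by this class.

To bound the dimension, consider a *predictor* that reads $\omega$ from left to right. Only the rounds in some set $J$ are *scored*. The prediction in round $t$ may depend on $\omega_{<t}$ and on $J\cap[t-1]$. The predictor's *cost* is its number of mistakes in scored rounds.

**Lemma 8.** *Suppose a predictor has cost at most $D$ for every $\omega$ and every $J$ disjoint from $E(\omega)$. Then the erasure class has realizable mistake bound at most $D+1$. The same holds for lists.*

**Proof.** A private label identifies the target, so private labels account for at most one mistake. Until one appears, every example has the form $(\omega_{<t},\omega_t)$ with $t\notin E(\omega)$.

The learner stores the set $J$ of positions at which it has erred, and the prefix $\omega_{\le\max J}$, where $\max\varnothing=0$. Consider an instance $x$ of length $t-1$. If $t\le\max J$, the learner predicts the stored letter $\omega_t$. Otherwise it imitates the predictor on $(x,J)$.

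Each mistake with a nonprivate label adds a new largest element to $J$. Hence the predictor, run on $\omega$ with the final set $J$, errs in every round of $J$. This gives $|J|\le D$. ∎

Erasures allow a deterministic predictor to have no regret at all.

**Lemma 9.** *Given $N$ experts that predict from $\omega_{<t}$, there are a predictor and sets $E(\omega)$ of size at most $N-1$ with the following property. If $J$ is disjoint from $E(\omega)$, the cost is at most the number of mistakes of the best expert on all of $\omega$.*

**Proof.** A *leader* is an expert with the fewest mistakes so far, counting all rounds. Initially every expert is a leader. The predictor follows one expert. It switches to a leader exactly when its expert loses the lead in an unscored round.

The cost never exceeds the number of mistakes of the current expert. Indeed, at a switch the new expert has as many mistakes as the old one had before the round, and that round was not scored.

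For each expert that is not a leader at the end, erase the last round in which it lost the lead. Suppose the predictor finishes with such an expert. Switches go only to leaders, so the predictor followed this expert in that round and did not switch. The round was therefore scored, which is a contradiction. ∎

**Proof of Theorem 2.** Let $\Omega=\{0,\dots,\ell\}^q$ with $q=(k+1)d-1$. For $i=0,\dots,k$, let expert $i$ always list all letters except $i$. One of these $k+1$ letters occurs at most $d-1$ times in $\omega$. Lemmas 9 and 8 give an erasure class with $\mathrm L_0^{(\ell)}\le d$ for which the sequence of every $\omega$ is $k$-realizable. Thus $\mathrm L_k^{(\ell)}\ge q$. ∎

### 4.1 Two or More Wrong Labels

We now use erasures to pass advice to the predictor. The adversary can hide the advice only by leaving many rounds unscored, and this lowers the cost directly. We first need a finer form of Lemma 9 for the two constant experts.

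For a binary string $\beta$, let $\min(\beta)$ and $\max(\beta)$ be the smaller and the larger of its two letter counts. Cut $\beta$ after every prefix with equal counts, and call the pieces *excursions*. If the last excursion is unfinished, let $e(\beta)$ be its first round. Let $P_j$ consist of the positions of the $j$th zero and the $j$th one, as far as they exist. Each $P_j$ lies within a single excursion.

The *sign predictor* predicts $0$, with one exception. If an excursion begins with an unscored $1$, it predicts $1$ for the rest of that excursion.

**Lemma 10.** *The sign predictor makes at most one scored mistake in each $P_j$. If $e(\beta)$ is unscored or does not exist, it makes none in $P_j$ for $j>\min(\beta)$.*

**Proof.** All scored rounds of an excursion receive the same prediction, which gives the first claim. For $j>\min(\beta)$, a nonempty $P_j$ is one occurrence of the majority letter in the unfinished excursion. That excursion begins with the majority letter, so this letter is predicted in all its scored rounds. ∎

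The advice will describe a sequence of *stages*. Fix positive integers $b,\tau,m$, with $m$ divisible by $6$. Fix a set of words $\mathcal W\subseteq\{0,1\}^\tau$ that contains the two constant words and is closed under complementation.

Within a stage, the *advantage* of a word is its number of agreements with the letters read so far, minus its number of disagreements. The stage ends as soon as some word has advantage $b$. Its *outcome* is that word, with ties broken by a fixed order. If no word has reached $b$ after $\tau$ rounds, the stage *stalls*. Every advantage stays in $[-b,b]$, and in particular the two letter counts of a stage differ by at most $b$.

We consider two cases.

- **Case A:** $\mathcal W$ consists of the two constant words, and $\tau=3mb^3$.
- **Case B:** $\mathcal W$ is such that no stage can stall.

In Case A, a stall can itself be exploited. The *level* of a round is the number of ones minus the number of zeros before it in the stage. For a letter $\sigma$, a *bet against $\sigma$* is specified by a starting round. It covers that round and the later rounds of the same level in the stage, until it closes. Its *surplus* is the number of covered letters $1-\sigma$ minus the number of covered letters $\sigma$. It closes when the surplus reaches $-1$. A bet is *good* if it never closes and its final surplus is at least $mb/2$.

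The next proof uses a quadratic potential, as in the carpool lower bound of Ajtai et al. (1998).

**Lemma 11.** *In Case A, every stalled stage has a good bet against each letter. Moreover, take any $r$ bets against $\sigma$ in a stage, and predict $1-\sigma$ on covered rounds and $\sigma$ elsewhere. Compared with always predicting $\sigma$, this adds at most $r$ mistakes, and at most $r-mb/2$ if one of the bets is good.*

**Proof.** Consider a stalled stage. For $|\theta|<b$, let $D_\theta$ be the number of ones minus the number of zeros read at level $\theta$. Put $w=\sum_\theta D_\theta$, so that $|w|<b$. Summing the increments of the squared level gives $w^2=\tau+2\sum_\theta\theta D_\theta$. Hence

$$\sum_\theta(b-\theta)D_\theta=bw+\frac{\tau-w^2}{2}\ge\frac{\tau-3b^2}{2}\ge mb^3.$$

The weights $b-\theta$ are positive and sum to less than $2b^2$, so some $D_\theta\ge mb/2$. Among the rounds of that level, start just after the running count of ones minus zeros attains its minimum, allowing the empty prefix. This is a good bet against $0$. The other letter is symmetric.

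For the second claim, bets of different levels cover disjoint rounds. A bet that starts while another of the same level is open closes no later than the other. So the covered rounds are a disjoint union of maximal bets, each with surplus at least $-1$. A maximal bet containing a good bet has surplus at least $mb/2$. The number of mistakes falls by the sum of these surpluses. ∎

The outcome of a stalled stage is a fixed choice of two starting rounds, giving a good bet against each letter. We play stages until $m$ have been played or one stalls. The sequence of outcomes is the *report*, and $Z$ denotes the set of possible reports.

**Lemma 12.** *Let $k\ge2$ and $n=\lfloor(d-1)/2\rfloor\ge m\tau$, and assume Case A or Case B. Let $C_z\subseteq[n]$, for $z\in Z$, be sets of size at most $k/2$, and put $S(U)=\{z:C_z\subseteq U\}$. Suppose that $|S(U)|\le2^{m/6-1}$ whenever $|U|\le mb$. In Case A, suppose also that $|S(U)|\le|U|$. Then*

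$$M(d,k)\ge2d-2+mb/6.$$

**Proof.** Let $q=2d-2+mb/6$ and $\Omega=\{0,1\}^q$. By Lemma 8, it suffices to achieve cost at most $d-1=q/2-mb/12$ with at most $k$ erasures.

The *prologue* of $\omega$ ends when both letters have appeared at least $n$ times. If this happens by round $q-n$, the stages are played next, and we call the string they read $\pi$. Let $\beta$ be $\omega$ with $\pi$ removed. On the rounds of $\beta$ we use the sign predictor for $\beta$.

If the prologue has not ended by round $q-n$, then $\beta=\omega$ and $\min(\beta)<2n\le d-1$. Erasing $e(\beta)$ suffices by Lemma 10. From now on, assume that the stages are played, and let $z$ be their report.

At the end of the prologue, the predictor knows

$$U=\{j\in[n]:\text{neither round of }P_j\text{ is scored}\},$$

where the pairs $P_j$ are those of $\beta$. By Lemma 10, its cost on $\beta$ is at most $\max(\beta)-|U|$. If $e(\beta)$ is unscored or does not exist, the cost is at most $\min(\beta)-|U|$.

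We claim that $\pi$ can be predicted at a cost of at most

$$|\pi|/2+|U|+mb/6\quad\text{if }e(\pi)\text{ is unscored or does not exist}, \tag{3}$$

$$|\pi|/2+|U|-mb/3\quad\text{if }C_z\subseteq U. \tag{4}$$

If $|U|>mb$, use the sign predictor for $\pi$. Its cost is at most $\max(\pi)\le|\pi|/2+mb/2$, which gives both bounds.

Otherwise, call a report in $S(U)$ a *candidate* while it agrees with the outcomes so far. If candidates remain at the start of a stage, follow the word named by the most candidates, or the zero word if none names a word. In Case A, also use the bet against this constant word supplied by each candidate that announces a stall in the current stage. Once no candidates remain, change to the sign predictor for $\pi$, treating all earlier rounds as unscored.

Suppose candidates are used in $r$ stages of total length $t$. Call such a stage a *failure* if its outcome is not the word followed. A failure that is not a stall at least halves the set of candidates, and a stall can occur only in the last stage. Since the last of the $r$ stages starts with a candidate, there are at most $m/6$ failures.

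The word followed has advantage $b$ in a successful stage and at least $-b$ in a failure. Each candidate supplies at most one bet, so there are at most $|U|$ bets. By Lemma 11, the number of mistakes in these $t$ rounds is at most

$$\frac{t-rb}{2}+\frac{mb}{6}+|U|. \tag{5}$$

To prove (3), note that $(t-rb)/2\le\min(\pi_{\le t})$. By Lemma 10, the remaining rounds cost at most $\min(\pi)-\min(\pi_{\le t})$. Adding this to (5) gives (3).

To prove (4), note that $z$ remains a candidate throughout, so $t=|\pi|$. If no stage stalls, then $r=m$ and (5) gives (4). If a stage stalls, $z$ supplies a good bet. This lowers (5) by $mb/2$, and (4) follows again.

It remains to choose the erasures. Let $\Delta=\max(\beta)-\min(\beta)$.

- If $\Delta\ge mb/2$, erase $e(\beta)$ and $e(\pi)$, where they exist. By (3), the total cost is at most $q/2-\Delta/2+mb/6\le q/2-mb/12$.
- If $\Delta<mb/2$, erase the prologue pairs $P_j$ with $j\in C_z$. Then $C_z\subseteq U$. By (4), the total cost is at most $q/2+\Delta/2-mb/3\le q/2-mb/12$.

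In both cases at most $k$ rounds are erased. ∎

**Proof of Theorem 3.** Let $n=\lfloor(d-1)/2\rfloor$.

*Part 1.* We use Case A. Let $m$ be the largest multiple of $6$ with $4^m\le n$, and let $b=\lfloor2^{m/6-1}/m\rfloor$. Then $\tau\le(mb)^3\le2^{m/2-3}$. Hence $m\tau\le n$ and $|Z|\le2^{m+1}\tau^2\le n$.

Take the sets $C_z$ to be distinct singletons. If $|U|\le mb$, then $|S(U)|\le|U|\le2^{m/6-1}$. Lemma 12 applies with $k=2$, and $mb=\Omega(2^{m/6})=\Omega(d^{1/12})$.

*Part 2.* We use Case B. Let $m=6\lfloor\varepsilon k\rfloor$ and $\tau=\lfloor n/m\rfloor$, for a small absolute constant $\varepsilon>0$. Since $k\le d$, the choice of $\varepsilon$ makes $\tau$ exceed any required constant. Put

$$a=\lfloor\log_2\tau\rfloor,\qquad v=\lfloor\tau/a\rfloor,\qquad b=\lfloor a\sqrt v/2\rfloor=\Theta(\sqrt{\tau\log\tau}).$$

By the Paley–Zygmund inequality and symmetry, a sum of $v$ random signs is at least $\sqrt v/2$ with probability at least $3/32>1/16$. Apply this to $a$ consecutive segments. A random word then reaches advantage $b$ on a fixed string with probability at least $16^{-a}\ge\tau^{-4}$.

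Thus $\tau^5$ independent random words all fail on a fixed string with probability at most $e^{-\tau}<2^{-\tau}$, and some choice of them works for every string. Adding complements and the constant words gives a set $\mathcal W$ with no stalls and $|\mathcal W|\le\tau^6$.

We have $n/(mb)\ge\tau/b\ge\tau^{1/3}$. For small $\varepsilon$, it follows that

$$|Z|\le\tau^{6m}\le\bigl(n/(mb)\bigr)^{\lfloor k/2\rfloor}.$$

Lemma 6 supplies sets $C_z$ with $|S(U)|<n$ whenever $|U|\le mb$. If $k\ge C\log d$ with $C$ large, then $n\le2^{m/6-1}$. Lemma 12 applies, and $mb=\Omega(\sqrt{kd\log(d/k)})$.

*Part 3.* Run multiplicative weights on the skipping experts with horizon $q$. Predict a most likely label, and discard every round in which this prediction is correct. In each retained round, $p_t(y_t)\le1/2$. If $q$ mistakes occur, Lemma 5 gives

$$q/2\le d+k+\sqrt{(q/2)\,k\ln(eq/k)}.$$

Let $B=\sqrt{kd\log(d/k)}$, so that $k\le B\le d$, and take $q=\lfloor2d+CB\rfloor$. The left side is at least $d+(C-1)B/2$, while the right side is $d+O(\sqrt{C\log C})\,B$. For large $C$ this is a contradiction. ∎

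## 5 Regret at Short Horizons

Against randomized learners, we let the erasures spell out the whole end of the sequence.

**Proof of Theorem 4.** Put $\kappa=g\ln\ln\rho/\ln\rho$. The hypotheses imply $\kappa\to\infty$ and $\kappa=o(g)$.

*Lower bound.* Set

$$m=g+\lceil\log_2T\rceil+1,\qquad n=T-m,\qquad K=\lceil\ln\rho\rceil,\qquad k=\left\lceil\frac{m\ln K}{\ln(n/m)}\right\rceil.$$

Then $m=(1+o(1))g$ and $k=(1+o(1))\kappa$. Apply Lemma 6 with $Z=[K]^m$ and $s=m$. Let $\Omega=[T]^n\times[K]^m$, and set $E(\omega)=C_z$, where $z$ consists of the last $m$ letters of $\omega$.

The predictor guesses arbitrarily in the first $n$ rounds. This costs at most $n-|U|$, where $U=[n]\setminus J$. If $|U|>m$, its total cost is at most $n$ whatever it does next.

Otherwise, fewer than $n$ strings $z'$ satisfy $C_{z'}\subseteq U$, and $z$ is one of them. The predictor takes a plurality vote among those that agree with the letters read so far. Each mistake at least halves their number, so there are at most $\log_2n$ further mistakes. By Lemma 8, the erasure class has dimension at most $n+\log_2T+1\le d$.

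Now present the sequence of a uniformly random $\omega$. Any learner is correct at most $n/T+m/K$ times in expectation, while $h_\omega$ errs at most $k$ times. Since $m/K=o(\kappa)$,

$$R(d,T)\ge T-1-m/K-k=T-(1+o(1))\kappa.$$

*Upper bound.* Fix $\varepsilon\in(0,1)$, and let $k=\lfloor(1-\varepsilon)\kappa\rfloor$ and $G=g-k$. The number $N$ of skipping experts satisfies

$$\ln N\le k\ln(eT/k)=(1-\varepsilon+o(1))\,G\ln\ln\rho.$$

Let $\eta=1+(\ln N)/G$. Give an expert weight $e^{\eta j}$ if it has been correct $j$ times, and predict in proportion to the weights.

If every concept errs more than $k$ times, the regret is at most $T-k$. Otherwise some expert is correct at least $T-d-k=G$ times. Round $t$ multiplies the total weight by $1+(e^\eta-1)p_t(y_t)$, so

$$e^{\eta G}\le N\exp\Bigl(e^\eta\sum_tp_t(y_t)\Bigr).$$

Therefore

$$\sum_tp_t(y_t)\ge Ge^{-\eta}\ge\frac{g}{(\ln\rho)^{1-\varepsilon+o(1)}},$$

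which eventually exceeds $k$. The regret is again at most $T-k$. Letting $\varepsilon\to0$ completes the proof. ∎
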